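# Minimax risks for sparse regressions with non-Gaussian designs and noises: universality and a second phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf Y=\mathbf X\theta_0+\sigma\boldsymbol\epsilon$, where $\mathbf X$ has size $n\times p$ and $\theta_0$ is $k$-sparse, and put $\tau=n^{-1}\log\binom pk$. For Gaussian design and noise, Verzelen showed that the minimax prediction risk grows exponentially in $\tau$, with undetermined constants in the exponent. He left the non-Gaussian case open. We compute the exact asymptotic minimax risk, in probability, for designs with i.i.d. entries and for a large class of noise laws. As long as $e^{2\tau}=o(k)$, the risk does not depend on the law of the design. It is the power at which a Gaussian input carries $\tau$ nats through the noise. For designs with a bounded density, the formula persists beyond this range. For lattice designs of span $d$, a second phase transition occurs: the risk becomes infinite when $e^{2\tau}/k$ crosses $2\pi e/d^2$. Under Gaussian noise we determine the exact risk up to this threshold.

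## 1. Introduction

Sparsity makes regression possible with more covariates than observations. Its benefit has a limit: once $k\log(p/k)$ exceeds $n$, the best achievable error grows very quickly [17]. The known bounds in this regime rely on Gaussian distributions. Many designs are discrete, however, such as sign matrices and genotype counts, and the noise need not be Gaussian either. We determine how the two distributions affect the optimal error.

### 1.1. Linear regression with independent covariates

We observe $(\mathbf Y,\mathbf X)$, where
$$\mathbf Y=\mathbf X\theta_0+\sigma\boldsymbol\epsilon .$$
The entries of $\mathbf X$ are independent copies of a variable $\xi$. The entries of $\boldsymbol\epsilon$ are independent copies of a variable $\epsilon$, and are independent of $\mathbf X$. Both laws are fixed, and throughout the paper:

- $\xi$ and $\epsilon$ have mean zero, variance one and a finite fourth moment;
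- $\epsilon$ has a density $f$ of bounded variation.

Gaussian, Laplace and uniform noises are covered, and $\xi$ may be discrete. Since the design is isotropic, the integrated prediction loss and the loss of the inverse problem both equal $\|\widehat\theta-\theta_0\|^2/\sigma^2$.

### 1.2. Sparsity and ultra-high dimensionality

Let $\Theta[k,p]$ be the set of vectors of $\mathbb R^p$ with at most $k$ nonzero entries, and let
$$\tau=\frac1n\log\binom pk .$$
We let $n\to\infty$, with $k$ and $p$ depending on $n$, and use two conditions:
$$\textbf{(A.1)}\quad \frac kn\to0,\quad \frac{\log p}{n}\to0,\quad \liminf\tau>0;\qquad\qquad \textbf{(A.2)}\quad \frac{k\tau}{n}\to0 .$$
Condition (A.1) implies $k\to\infty$ and $p/k\to\infty$. It implies (A.2) when $\tau$ is bounded.

### 1.3. Minimax risks

If $\xi$ has an atom, two columns of $\mathbf X$ coincide with positive probability, and the minimax expected loss is infinite. We therefore work with quantiles of the loss. For fixed $\alpha\in(0,1)$, define
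$$\mathcal R_\alpha[k]=\inf\Big\{R:\ \inf_{\widehat\theta}\sup_{\theta_0\in\Theta[k,p]}\mathbb P_{\theta_0,\sigma}\big[\|\widehat\theta-\theta_0\|^2>R\sigma^2\big]\le\alpha\Big\},$$
with $\inf\emptyset=\infty$. The estimator may depend on $k$, $\sigma$ and the two laws. Adaptation is discussed in Remark 3.3.

### 1.4. Our contribution and related work

For Gaussian design and noise, Verzelen [17, Proposition 5.1 and Theorem 5.2] bounds the minimax prediction risk on both sides by expressions of the form $C_1\tau e^{C_2\tau}$. The constants differ between the two sides, and the lower bound requires $k\le p^{1/3}$. His Section 8 asks for sharp bounds for non-Gaussian designs and noises. We obtain two results.

1. **Exact risk and universality.** The risk is equivalent to an explicit function $\Psi(\tau)$ that depends only on the noise. This holds for every law of $\xi$ when $e^{2\tau}=o(k)$, and without this restriction when $\xi$ has a bounded density. The condition $k\le p^{1/3}$ is not needed.

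2. **A second phase transition.** For lattice designs, the risk is of order $e^{2\tau}$ when $e^{2\tau}/k$ stays below $2\pi e/d^2$, and it is infinite above this value. For Gaussian noise we give its exact value throughout the window where $e^{2\tau}$ is of order $k$.

Guo, Ghosh, Weng and Maleki [6] found the exact risk $2k\log(p/k)/n$ for Gaussian design and noise when $\tau\to0$ and $k/p\to0$. For binary signals with Gaussian design and noise, Reeves, Xu and Zadik [13] proved an all-or-nothing transition that corresponds to signal power $e^{2\tau}-1$. Luneau, Barbier and Macris [8] treat other channels and fixed priors with Gaussian design. Scarlett and Cevher [15] give mutual information conditions for support recovery in general models with a known prior. The last three works do not bound the estimation error uniformly over real amplitudes, which is the main difficulty here.

Without noise, the scale $k\log(p/k)\asymp n\log k$ is familiar from coin weighing; see Bshouty and Mazzawi [2]. Ferber, Sah, Sawhney and Zhu [4] locate, to first order in the exponent, the threshold at which all sets of $k\asymp n$ columns of a random sign matrix are independent. These results concern identifiability and give no risk bounds.

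Several of our tools have known origins. Splitting the error according to the missed part of the support is standard in support recovery [15]. The lower bound combines the planting argument of [1, 10] with concavity of the information, in the spirit of the area argument of [13]. Lemma 7.2 is a strong converse for Shannon's rate–distortion bound, with subspaces in place of codewords. Its conditioning step goes back to Odlyzko [11], and related small-ball bounds, up to a factor $C^n$, appear in [14].

### 1.5. Organization of the paper

Section 2 collects notation. Section 3 states the theorems, and Section 4 derives them from a lower and an upper bound. Section 5 discusses their scope. The lower bound is proved in Section 6, and the estimator is defined and analysed in Section 7. Section 8 contains the deviation and entropy inequalities.

## 2. Notations and preliminaries

We take $\sigma=1$ in the proofs. The norm $\|\cdot\|$ is Euclidean. We write $X$ for a generic row of $\mathbf X$, and $\theta_T$ for the vector that equals $\theta$ on $T$ and zero elsewhere. The variable $Z$ is standard normal with density $g$, and $\Xi_j$ is a sum of $j$ independent copies of $\xi$. Variables that are added together are independent. The constants $c,C>0$ may depend on the two laws and on fixed parameters, but not on $n$ or $\theta_0$.

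For $0\le s\le k$, the bounds $\binom ps\le(ep/s)^s$ and $\binom pk\ge(p/k)^k$ give
$$\log\binom ps\le\frac sk\log\binom pk+k. \tag{2.1}$$

**Concentration functions.** Let $Q(W,\lambda)=\sup_z\mathbb P[z\le W\le z+\lambda]$. Adding an independent variable to $W$ cannot increase $Q$. Esseen's inequality [3] states that
$$Q\Big(\sum_jU_j,\lambda\Big)\le C\Big(\sum_j\mathbb E\big[(U_j-U_j')^2\lambda^{-2}\wedge1\big]\Big)^{-1/2}$$
for independent $U_j$ with independent copies $U_j'$. Hence
$$Q(Xv,\lambda)\le C\Big(\sum_j (v_j^2\lambda^{-2}\wedge1)\Big)^{-1/2}. \tag{2.2}$$
Bounded variation implies $\sum_{l\in\mathbb Z}\sup_{[l,l+1]}f<\infty$. Therefore
$$\text{the density of }W+\epsilon\text{ is at most }C\,Q(W,1). \tag{2.3}$$

**Entropy.** Let $h$ denote differential entropy. Recall that $h(W)\le\frac12\log(2\pi e\operatorname{Var}W)$. We use the submodularity inequality [7, 9]
$$h(U_1+U_2+U_3)-h(U_1+U_2)\le h(U_2+U_3)-h(U_2), \tag{2.4}$$
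which is the data processing inequality for the information about $U_3$. We also use the following continuity property:
$$U_n\to U\text{ in law and }\mathbb EU_n^2\to\mathbb EU^2<\infty\quad\Longrightarrow\quad h(U_n+\epsilon)\to h(U+\epsilon). \tag{2.5}$$
Both directions follow from weak lower semicontinuity of relative entropy. Apply it once to the mutual information $h(U_n+\epsilon)-h(\epsilon)$, and once to the divergence of $U_n+\epsilon$ from $Z$.

**Definition 2.1.** A family of centered variables $W$ with densities $q$ is *regular* if $\|q\|_\infty\sqrt{\operatorname{Var}W}$ is bounded over the family.

## 3. Main results

### 3.1. Definitions

For $D\ge0$, let
$$J(D)=h(\sqrt D\,Z+\epsilon)-h(\epsilon).$$
This function is continuous by (2.5) and strictly increasing by the entropy power inequality. Moreover,
$$J(D)=\tfrac12\log(2\pi eD)-h(\epsilon)+o(1)\qquad(D\to\infty). \tag{3.1}$$
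Put $\Psi=J^{-1}$. Then $\Psi(\tau)\sim Ne^{2\tau}$ as $\tau\to\infty$, where $N=e^{2h(\epsilon)}/(2\pi e)$. In particular, $\log\Psi$ is uniformly continuous away from zero. For Gaussian noise, $\Psi(\tau)=e^{2\tau}-1$.

The *span* $d$ is the largest positive number such that $\xi\in\xi_0+d\mathbb Z$ almost surely for some $\xi_0$. We set $d=0$ if there is no such number. When $d>0$, let
$$\Delta=\frac12\log\frac{2\pi ek}{d^2}-\tau .$$

For $b>0$, define
$$P_b(w)=b\sum_{l\in\mathbb Z}f(w+lb),\qquad \kappa(b)=\frac1b\int_0^bP_b\log P_b ,$$
and set $P_0=1$, $\kappa(0)=0$. Thus $\kappa(b)$ is the relative entropy of $\epsilon$ modulo $b$ with respect to the uniform law. Since $|P_b-1|$ is at most $b$ times the total variation of $f$, we have $\kappa(b)\to0$ as $b\to0$.

Write $\kappa_Z$ for this function when the noise is Gaussian, and let
$$\mathcal E(b)=h(Z)-h(Z\bmod b)=\frac12\log\frac{2\pi e}{b^2}+\kappa_Z(b). \tag{3.2}$$
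By Lemma 8.4, $\mathcal E$ is a decreasing bijection of $(0,\infty)$.

### 3.2. Results

**Theorem 3.1 [Exact minimax risk].** *Assume (A.1) and (A.2). For every $\alpha\in(0,1)$,*
$$\mathcal R_\alpha[k]=(1+o(1))\,\Psi(\tau)$$
*in each of the following cases:*

- *(a) $e^{2\tau}=o(k)$;*
- *(b) $d=0$ and $e^{2\tau}=O(k)$;*
- *(c) $\xi$ has a bounded density.*

**Theorem 3.2 [Lattice designs].** *Assume (A.1), (A.2) and $d>0$. Let $\alpha\in(0,1)$.*

- *(i) If $\limsup\Delta<0$, then $\mathcal R_\alpha[k]=\infty$ for all large $n$. This part does not need (A.2).*
- *(ii) If $\liminf\Delta>0$, then $(1-o(1))\Psi(\tau)\le\mathcal R_\alpha[k]\le C\Psi(\tau)$.*
- *(iii) If the noise is Gaussian and $\Delta\to\Delta_0\in(0,\infty)$, then*
$$\mathcal R_\alpha[k]=(1+o(1))\,\frac{k}{d^2}\,\big[\mathcal E^{-1}(\Delta_0)\big]^2 .$$

**Table 1.** Equivalents of $\mathcal R_\alpha[k]$ for Gaussian noise, under (A.1) and (A.2).

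| Law of $\xi$ | $e^{2\tau}/k\to0$ | $e^{2\tau}/k\to c\in(0,\infty)$ | $e^{2\tau}/k\to\infty$ |
|---|---|---|---|
| bounded density | $e^{2\tau}-1$ | $e^{2\tau}$ | $e^{2\tau}$ |
| other non-lattice | $e^{2\tau}-1$ | $e^{2\tau}$ | not treated |
| lattice | $e^{2\tau}-1$ | $k[\mathcal E^{-1}(\Delta)]^2/d^2$ if $c<2\pi e/d^2$; $\infty$ if $c>2\pi e/d^2$ | $\infty$ |

Without (A.2), the exponent is still exact.

**Corollary 3.3.** *Assume (A.1) and $\tau\to\infty$. If $\xi$ has a bounded density, or if $\limsup 2\tau/\log k<1$, then $\log\mathcal R_\alpha[k]\sim2\tau$.*

**Remark 3.1 [Effect of the noise].** For large $\tau$, the noise enters Theorem 3.1 only through $N$. This factor is $1$ for Gaussian noise, $e/\pi$ for Laplace noise and $6/(\pi e)$ for uniform noise.

**Remark 3.2 [Effect of the design].** If $p$ is polynomial in $n$, then (A.1) implies case (a), so all designs have the same risk. The lattice transition is reached, for instance, when $k=n^\beta$ with $0<\beta<1$ and $\log p\sim n\log k/(2k)$. For random signs it is located at
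$$\binom pk^{2/n}=\frac{\pi e}{2}\,k .$$
In Theorem 3.2(iii), the ratio $\mathcal R_\alpha[k]/\Psi(\tau)$ tends to $e^{2\kappa_Z(b)}>1$, where $b=\mathcal E^{-1}(\Delta_0)$. Condition (a) therefore cannot be weakened for general designs.

**Remark 3.3 [Adaptation].** The estimator of Section 7 does not use the law of $\xi$. For Gaussian noise it does not use $\sigma$ either. Under (A.1) and (A.2), the knowledge of $k$ can also be removed at no asymptotic cost (Section 7.5).

## 4. Minimax lower and upper bounds

**Proposition 4.1 [Lower bound].** *Assume (A.1). Let $a=a_n>0$, and suppose that $a$ is bounded or that $\xi$ has a bounded density. Suppose also that*
$$\limsup\big[h(a\Xi_k+\epsilon)-h(\epsilon)-\tau\big]<0 .$$
*Let $\theta_0=a\mathbf 1_S$, where $S$ is uniform among the sets of size $k$. Then, for every $\zeta>0$,*
$$\sup_{\widehat\theta}\ \mathbb P\big[\|\widehat\theta-\theta_0\|^2\le(1-\zeta)ka^2\big]\to0,$$
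*where the supremum includes randomized estimators.*

For the upper bound, take integers $m=m_n$ with $m/k\to\infty$ and $m/n\to0$, and set
$$t=\frac{\log\binom pk}{n-m-2k}.$$
We need one of two conditions:

**(B.1)** $\xi$ has a bounded density.

**(B.2)** $\limsup e^{2t}/k<2\pi e/d^2$, where the right side is $+\infty$ if $d=0$.

**Proposition 4.2 [Upper bound].** *Assume (A.1), and (B.1) or (B.2). Fix $\delta\in(0,1/4)$. The estimator of Section 7.1 satisfies*
$$\sup_{\theta_0\in\Theta[k,p]}\mathbb P\big[\|\widehat\theta-\theta_0\|^2>R_n\big]\to0$$
*for each of the following choices:*

1. *$R_n=C\Psi(t)$, for some constant $C$.*
2. *$R_n=\Psi(t+3\delta)$, provided that (B.1) holds, or $d=0$, or $e^{2t}=o(k)$.*
3. *$R_n=kb^2/d^2$, provided that the noise is Gaussian, $d>0$, and $b>0$ is a constant with $\mathcal E(b)<\liminf[\frac12\log(2\pi ek/d^2)-t]$.*

**Proof of Theorems 3.1 and 3.2 and of Corollary 3.3.**

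*Upper bounds.* Under (A.2), take $m=\lceil\sqrt{kn/\tau}\rceil$. Then $t=\tau+o(1)$, and Proposition 4.2 gives all the upper bounds in the two theorems. For the corollary, take $m=\lceil\sqrt{kn}\rceil$, so that $t\sim\tau$.

*The lower bound $\Psi(\tau)$.* Suppose that $e^{2\tau}=O(k)$ or that $\xi$ has a bounded density. For small $\delta>0$, choose $ka^2=\Psi(\tau-\delta)$. Then
$$h(a\Xi_k+\epsilon)-h(\epsilon)\le J(ka^2)+o(1)=\tau-\delta+o(1).$$
Along subsequences where $ka^2$ converges, this follows from the central limit theorem and (2.5). Where $ka^2\to\infty$, it follows from the maximum entropy bound and (3.1). Applying Proposition 4.1 and letting $\delta\to0$ gives $\mathcal R_\alpha[k]\ge(1-o(1))\Psi(\tau)$.

*The lower bound in Theorem 3.2(iii).* Fix $0<b<\mathcal E^{-1}(\Delta_0)$ and take $a=b/d$. By Lemma 8.2 and (3.2),
$$h(a\Xi_k+Z)-h(Z)=\tau+\Delta_0-\mathcal E(b)+o(1).$$
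Since $\mathcal E(b)>\Delta_0$, Proposition 4.1 applies. Let $b$ increase to $\mathcal E^{-1}(\Delta_0)$.

*Theorem 3.2(i).* Consider an auxiliary model whose noise $\epsilon'$ is uniform on $[-\sqrt3,\sqrt3]$, and take $a=\sqrt{12}/d$. Then
$$h(a\Xi_k+\epsilon')-h(\epsilon')\le\frac12\log\frac{2\pi e(ka^2+1)}{12}=\tau+\Delta+o(1),$$
so Proposition 4.1 applies to this model. The entries of $a\mathbf X\mathbf 1_S$ lie in a known translate of $\sqrt{12}\,\mathbb Z$. Rounding the auxiliary observations therefore recovers $\mathbf X\mathbf 1_S$ almost surely. Consequently, any randomized function of $(\mathbf X,\mathbf X\mathbf 1_S)$ lies within squared distance $k/2$ of $\mathbf 1_S$ with probability $o(1)$, uniformly over such functions.

From $(\mathbf X,\mathbf X\mathbf 1_S)$ one can simulate the original model with $\theta_0=A\mathbf 1_S$, for any $A>0$. Hence $\mathcal R_\alpha[k]\ge kA^2/2$ for all $n$ beyond a threshold that does not depend on $A$. Let $A\to\infty$. ∎

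## 5. Discussion

Each observation must supply $\tau$ nats about the support. With a continuous design, a stronger signal always supplies more information, and the required power grows like $e^{2\tau}$. With a lattice design and equal coefficients, an observation carries at most $\frac12\log(2\pi ek/d^2)+o(1)$ nats, however strong the signal. The upper bound shows that no other pattern of coefficients creates an earlier obstruction, even one that mixes many scales.

Our bounds are asymptotic, and the upper bounds hold in probability. They do not replace the non-asymptotic bound in expectation of [17], which also allows correlated Gaussian covariates. We have not treated $k\asymp n$ or $\log p\gtrsim n$. Discrete non-lattice designs with $e^{2\tau}\gg k$ also remain open.

## 6. Proof of the minimax lower bound

We prove Proposition 4.1. For $0\le j\le k$, let $q_j$ and $h_j$ be the density and the entropy of $a\Xi_j+\epsilon$. These variables form a regular family. For bounded $a$, this follows from (2.2) and (2.3). If $\xi$ has a bounded density, Lemma 8.3(a) gives $\|q_j\|_\infty\le\|f\|_\infty\wedge C/(a\sqrt j)$.

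Choose $\delta>0$ such that $h_k-h_0\le\tau-\delta$ for large $n$. By (2.4), the sequence $(h_j)$ is concave. Hence
$$h_k-h_j\le(1-j/k)(\tau-\delta). \tag{6.1}$$
Fix $\gamma\in(0,1)$ and put $\eta=\gamma\delta/5$. For sets $S'$ of size $k$ and for $T\subset S$, define
$$\Lambda(S')=\prod_{i=1}^nf\big(\mathbf Y_i-a(\mathbf X\mathbf 1_{S'})_i\big),\qquad F=\sum_{S'}\Lambda(S'),\qquad F_T=\sum_{S':\,S\setminus S'=T}\Lambda(S').$$
The posterior probability of $S'$ is $\Lambda(S')/F$.

**Step 1: lower bound on $F$.** The conditional density of $\mathbf Y$ given $\mathbf X$ is $F/\binom pk$. Thus $\binom pk\prod_iq_k(\mathbf Y_i)/F$ has expectation at most one. The $\mathbf Y_i$ are i.i.d. with density $q_k$. By Markov's inequality and Lemma 8.1, with probability tending to one,
$$F\ge\exp\{n(\tau-h_k-2\eta)\}.$$

**Step 2: upper bound on $F_T$.** Let $|T|=j$. Integrating over the columns outside $S$ gives
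$$\mathbb E[F_T\mid S,\mathbf X_S,\boldsymbol\epsilon]=\binom{p-k}{j}\prod_{i=1}^nq_j\big(a(\mathbf X\mathbf 1_T)_i+\boldsymbol\epsilon_i\big).$$
The arguments of $q_j$ are i.i.d. with density $q_j$. Apply Lemma 8.1, Markov's inequality and a union bound over the $2^k=e^{o(n)}$ sets $T$. With probability tending to one, every $T\subset S$ satisfies
$$F_T\le\binom pj\exp\{-n(h_j-2\eta)\}.$$
For $j\le(1-\gamma)k$, inequalities (2.1) and (6.1) now give
$$\frac1n\log\frac{F_T}{F}\le-\Big(1-\frac jk\Big)\delta+4\eta+\frac kn\le-\eta+\frac kn .$$
Let $S'$ be drawn from the posterior, independently of $S$ given the data. Summing over $T$ shows that $\mathbb P[|S\cap S'|\ge\gamma k]\to0$. Since $\gamma$ is arbitrary, $\mathbb E|S\cap S'|^2=o(k^2)$.

**Step 3: arbitrary estimators.** Let $w$ be a unit vector whose span contains $\widehat\theta$. If $\|\widehat\theta-\theta_0\|^2\le(1-\zeta)ka^2$, then $\langle w,\mathbf 1_S\rangle^2\ge\zeta k$. With $\Gamma=\mathbb E[\mathbf 1_S\mathbf 1_S^T\mid\mathbf Y,\mathbf X]$, we have
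$$\mathbb E\langle w,\mathbf 1_S\rangle^2=\mathbb E\,w^T\Gamma w\le\big(\mathbb E\operatorname{tr}\Gamma^2\big)^{1/2}=\big(\mathbb E|S\cap S'|^2\big)^{1/2}=o(k).$$
This bound does not depend on the estimator, and Markov's inequality concludes the proof. ∎

## 7. Procedure and proof for the minimax upper bound

### 7.1. Definition of the estimator

A *contrast* is a function $\ell(z)=z^2/2+\chi(z)$, where $\chi$ is bounded and Lipschitz and $\int e^{-\ell}=1$. Choose a contrast with
$$\mathbb E\,\ell(\epsilon)\le h(\epsilon)+\delta .$$
It exists by the Donsker–Varadhan formula: the relative entropy of $f$ with respect to $g$ is the supremum of $-\mathbb E\chi(\epsilon)-\log\mathbb Ee^{-\chi(Z)}$ over bounded Lipschitz $\chi$. For Gaussian noise take $\ell=-\log g$, so that the estimator does not depend on $\delta$.

**Definition 7.1 [Estimator $\widehat\theta$].** Steps 1 and 2 use the first $n_1=n-m$ observations.

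1. Minimize $\sum_i\ell((\mathbf Y-\mathbf X\theta)_i/\sigma)$ over $\Theta[k,p]$. Let $\widehat S$ be a set of size $k$ that contains the support of a minimizer.

2. For a set $B$ and $1\le s\le k$, let $A_s(B)$ be a set $A$ of size $s$ that minimizes the distance from $\mathbf Y$ to $\operatorname{span}(\mathbf X_{B\cup A})$. A *move of size $s$* adds to $B$ any subset of $A_s(B)$. Let $\mathcal L$ consist of the sets of size at most $k$ that can be reached from a subset of $\widehat S$ by moves of total size at most $\sqrt{km}$.

3. On the last $m$ observations, let $\widehat\theta$ be a least-squares estimator over the vectors supported in a member of $\mathcal L$.

**Lemma 7.1.** *With probability tending to one, uniformly in $\theta_0$,*
$$1+\|\widehat\theta-\theta_0\|^2\le(1+o(1))\Big(1+\min_{B\in\mathcal L}\|(\theta_0)_{B^c}\|^2\Big).$$

*Proof.* We use the following result of Oliveira [12, Theorem 3.1]. Let $U\in\mathbb R^r$ satisfy $(\mathbb E\langle U,w\rangle^4)^{1/2}\le C_0\mathbb E\langle U,w\rangle^2$ for all $w$, with $C_0>1$. For $m$ independent copies, with probability at least $1-x$, all $w$ satisfy
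$$\frac1m\sum_i\langle U_i,w\rangle^2\ge\Big(1-7C_0\sqrt{\frac{r+2\log(2/x)}{m}}\Big)\mathbb E\langle U,w\rangle^2 .$$

Condition on the first $n_1$ observations. Counting the sequences of sizes and the choices of subsets gives $|\mathcal L|\le2^k4^{\sqrt{km}}=e^{o(m)}$. For each $B\in\mathcal L$, apply the inequality to $U=(X_{B\cup\operatorname{supp}\theta_0},\epsilon)$ with $x=1/(k|\mathcal L|)$. With probability at least $1-1/k$, every candidate $\theta$ has mean squared residual at least $(1-o(1))(1+\|\theta-\theta_0\|^2)$. Chebyshev's inequality gives the matching upper bound for the single candidate $(\theta_0)_B$, where $B$ attains the minimum. ∎

It remains to find a good set in $\mathcal L$. In Sections 7.2–7.4, the data are the first $n_1$ observations.

### 7.2. Covering by subspaces

Put $n_0=n_1-2k$ and $t_s=n_0^{-1}\log\binom ps$. Then $t_k=t$ and $t_1\to0$. By (2.1),
$$t_s\le\frac sk\,t+o(1). \tag{7.1}$$
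Let $\mathbb B(\rho)$ be the centered ball of radius $\rho\sqrt{n_1}$ in $\mathbb R^{n_1}$.

**Definition 7.2.** Let $K\subset\mathbb R^{n_1}$ be compact. A real variable $W$ is *$(s,K)$-coverable* if there are $\binom ps$ affine subspaces $E_l$ of dimension $2k$ such that an $n_1$-sample $\mathbf W$ of $W$ satisfies
$$\mathbb P\Big[\mathbf W\in\bigcup_l(E_l+K)\Big]\ge8^{-k}.$$

If a sum of independent variables is $(s,K)$-coverable, then so is each summand. To see this, condition on the other summands and translate the subspaces.

**Lemma 7.2.** *Let $W=W_n$ be $(s,K)$-coverable, with $K\subset\mathbb B(\rho)$.*

*(a) For every fixed $\beta>0$, uniformly in $W,s,K,\rho$,*
$$\sup_z\mathbb E\exp\{-\beta(W-z)^2/\rho^2\}\ge\exp\{-t_s-\beta-o(1)\}.$$
*In particular, $Q(W,\rho)\ge ce^{-t_s}$.*

*(b) Suppose that $s=k$, that $(W_n)$ is regular, and that $K=\{z:\sum_i\ell(z_i)\le n_1H\}$ for a fixed contrast $\ell$ and a fixed $H$. Then $h(W)\le t+H+o(1)$.*

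*Both statements remain true if $8^{-k}$ is replaced by $8^{-k}/2$.*

*Proof.* We first replace each subspace by a finite set of points. Fix $\eta\in(0,1)$ and put $R=\rho\sqrt{n_1}$. Write $E=z_0+U\mathbb R^{2k}$, where $U$ has orthonormal columns. By the Cauchy–Binet formula, some set $I$ of $2k$ rows satisfies $|\det U_I|\ge\binom{n_1}{2k}^{-1/2}$.

If $w\in z_0+Uy+K$, then $y\in U_I^{-1}(w-z_0)_I+\mathcal D$, where $\mathcal D=\{y:\|U_Iy\|\le R\}$. The ellipsoid $\mathcal D$ contains the centered ball of radius $R$. A volume comparison therefore gives an $\eta R$-net of $\mathcal D$ with at most
$$(3/\eta)^{2k}\binom{n_1}{2k}^{1/2}=e^{o(n)}$$
points. We conclude that
$$w\in E+K\quad\Longrightarrow\quad w-z\in K+\mathbb B(\eta\rho) \tag{7.2}$$
for one of $e^{o(n)}$ points $z$, each of which depends on $w$ only through $w_I$.

(a) Let $\mu$ be the supremum in the statement. For each subspace, condition on $\mathbf W_I$ and apply the Chernoff bound to the other $n_0$ coordinates. With (7.2), this gives
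$$8^{-k}/2\le\binom ps e^{o(n)}e^{\beta(1+\eta)^2n_1}\mu^{n_0}.$$
Take logarithms, divide by $n_0$ and let $\eta\to0$. For $\beta=1$ we also have $\mu\le CQ(W,\rho)$, which gives the last assertion.

(b) Here $\rho$ can be taken constant. On $K+\mathbb B(\eta\rho)$ we have $\sum_i\ell(z_i)\le n_1(H+C\eta)$. The function $\ell$ is bounded below and $\int e^{-\ell}=1$. So the projection of this set on the coordinates outside $I$ has volume at most $\exp\{n_1(H+C\eta)+Ck\}$.

Let $q$ be the density of $W$. Call $w$ typical if $\prod_{i\notin I}q(w_i)\le e^{-n_0(h(W)-\eta)}$ for every set $I$ of size $2k$. By Lemma 8.1, $\mathbf W$ is atypical with probability at most $2\binom{n_1}{2k}e^{-cn_0}$, which is less than $8^{-k}/4$ for large $n$. Conditioning on $\mathbf W_I$ as before,
$$8^{-k}/4\le\binom pk\exp\{n_1(H+C\eta)-n_0(h(W)-\eta)+o(n)\}.$$
Take logarithms, divide by $n_0$ and let $\eta\to0$. ∎

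The next lemma is where the constant $2\pi e/d^2$ enters the upper bound.

**Lemma 7.3.** *Assume (B.2) and fix $\rho_0>0$. There are $\gamma\in(0,1)$ and $L<\infty$ with the following property for large $n$. If $v\in\Theta[k,p]$ and $Xv$ is $(k,\mathbb B(\rho_0))$-coverable, then at most $(1-\gamma)k$ entries of $v$ have modulus larger than $L$.*

*Proof.* Suppose not. Pass to a subsequence and delete the small entries. We obtain vectors $v$ with $(1-o(1))k$ nonzero entries, whose smallest nonzero modulus tends to infinity, and for which $Xv$ is coverable. Lemma 7.2(a) and (B.2) give
$$Q(Xv,1)\ge c/\sqrt k . \tag{7.3}$$

**Step 1: most entries have comparable size.** Fix $\zeta\in(0,1/4)$ and an integer $M$. Let $b$ be the $M$-th smallest nonzero modulus. Let $W_0$ be the contribution to $Xv$ of the $M$ smallest nonzero entries, and $W_1$ that of the entries of modulus larger than $Mb$. By Chebyshev's inequality, $\mathbb P[|W_0|>Mb]\le1/M$. If $W_1$ has at least $\zeta k$ terms, (2.2) gives
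$$Q(Xv,1)\le\frac{Q(W_1,1)}{M}+Q(W_1,2Mb+1)\,Q(W_0,1)\le\frac{C}{\sqrt{\zeta kM}} .$$
For a large fixed $M$, this contradicts (7.3). Hence $k'\ge(1-2\zeta)k$ entries have modulus in $[b,Mb]$.

**Step 2: the entropy of these entries is too large.** Fix $\lambda\ge1$. Keep these $k'$ entries, multiply them by $\lambda/b$, and call the resulting vector $w$. Since $b\to\infty$, the variable $Xw$ is $(k,\mathbb B(o(1)))$-coverable. So $Xw+Z$ is $(k,\mathbb B(1+\zeta))$-coverable, with $8^{-k}/2$ in place of $8^{-k}$. This ball is a sublevel set of the Gaussian contrast, with $H\le h(Z)+2\zeta$.

Along a subsequence, $\|w\|^2/k'\to a_0^2$ with $\lambda\le a_0\le M\lambda$. Put $a=e^\zeta a_0$. A positive fraction of the nonzero entries of $w$ have modulus in $[\lambda,a]$, and all entries are bounded. Lemma 8.3(b), with Gaussian noise, therefore applies to $w$. Combining it with Lemmas 7.2(b) and 8.4 gives
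$$t+2\zeta+o(1)\ge\tfrac12\log(k'a_0^2)-\kappa_Z(ad).$$
If $d=0$, the right side is at least $\frac12\log(k\lambda^2/2)$. If $d>0$, it equals
$$\tfrac12\log(2\pi ek'/d^2)-\zeta-\mathcal E(ad),$$
and $\mathcal E(ad)\le\mathcal E(\lambda d)$. In both cases, (B.2) is contradicted for small $\zeta$ and large $\lambda$. ∎

### 7.3. Effect of the moves

Let $S_0=\operatorname{supp}\theta_0$. For a vector $u$, let $r_s(u)$ be one plus the sum of the squares of its entries, omitting the $s$ largest in modulus. Put
$$K_0=\Big\{z:\sum_i\ell(z_i)\le n_1(h(\epsilon)+2\delta)\Big\}.$$
This set lies in $\mathbb B(\rho_0)$ for a constant $\rho_0$. There is a sequence $\eta_n\to0$ for which the following three events have probability tending to one, uniformly in $\theta_0$.

**(E.1)** $\boldsymbol\epsilon\in K_0$.

**(E.2)** $\mathbf Xw+\boldsymbol\epsilon\in\mathbb B\big((1+\eta_n)\sqrt{1+\|w\|^2}\big)$ for all $w$ supported in $S_0$.

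**(E.3)** Let $T\subset S_0$ and $1\le s\le k$. Let $K$ be either $K_0$ or the ball in (E.2) for some $w=(\theta_0)_{T'}$ with $T'\subset S_0$. If
$$\mathbf X(\theta_0)_T+\boldsymbol\epsilon\in\operatorname{span}(\mathbf X_{A\cup(S_0\setminus T)})+K$$
for some set $A$ of size $s$ disjoint from $T$, then $X(\theta_0)_T+\epsilon$ is $(s,K)$-coverable.

Event (E.1) follows from the law of large numbers.

For (E.2), recall that the operator norm of an $n\times\lceil yn\rceil$ matrix of copies of $\xi$, divided by $\sqrt n$, tends to $1+\sqrt y$ [18]. Letting $y\to0$ gives $\|\mathbf X_{S_0}\|_{\rm op}\le(1+o_P(1))\sqrt{n_1}$. Moreover, $\|\boldsymbol\epsilon\|^2/n_1\to1$ in probability and $\mathbb E\|\mathbf X_{S_0}^T\boldsymbol\epsilon\|^2\le kn_1$. Expanding $\|\mathbf Xw+\boldsymbol\epsilon\|^2$ gives the claim.

For (E.3), take a triple $(T,s,K)$ for which the variable is not coverable, and condition on the columns outside $T$. The displayed event then has probability less than $8^{-k}$. There are at most $k2^k(2^k+1)$ triples, so a union bound suffices.

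We now work on these three events. Start from $B=\widehat S\cap S_0$, and use only the moves that add $A_s(B)\cap S_0$ to $B$. We follow the missed part $u=(\theta_0)_{B^c}$. Each move sets some of its entries to zero.

**FACT 1.** For every missed part $u$ reached in this way, $Xu+\epsilon$ is $(k,K_0)$-coverable.

Indeed, by (E.1) the residual of the minimizer in Step 1 of Definition 7.1 belongs to $K_0$. Apply (E.3) with $A=\widehat S$ and $T=S_0\setminus\widehat S$. Later missed parts inherit the property.

**FACT 2.** If a move of size $s$ turns $u$ into $v$, then $Xv+\epsilon$ is $(s,\mathbb B(\rho))$-coverable with $\rho=(1+\eta_n)\sqrt{r_s(u)}$.

To see this, compare $A_s(B)$ with the set of the $s$ largest entries of $u$. By (E.2), $\mathbf Y$ is within distance $\rho\sqrt{n_1}$ of $\operatorname{span}(\mathbf X_{B\cup A_s(B)})$. Apply (E.3) with $A=A_s(B)$ and $T=S_0\setminus(B\cup A)$.

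**Lemma 7.4.** *The following bounds hold uniformly in $u$.*

*(a) If $s=s_n$ satisfies $t_s\to0$, a move of size $s$ turns $u$ into a vector $v$ with $1+\|v\|^2\le(1+o(1))\,r_s(u)$.*

*(b) Assume (B.2), fix $\gamma\in(0,1)$ and let $s=\lfloor(1-\gamma)k\rfloor$. Two moves turn $u$ into a vector $v$ with $\|v\|^2\le Ck^{1-\gamma}r_s(u)$.*

*Proof.* (a) The variable $\overline W=(Xv+\epsilon)/\sqrt{1+\|v\|^2}$ is centered, has variance one, and has a uniformly bounded fourth moment. Therefore
$$\sup_z\mathbb Ee^{-\beta(\overline W-z)^2}\le1-\beta+C\beta^2 .$$
For $|z|\le4$, this follows from $e^{-x}\le1-x+x^2/2$. For $|z|>4$, Chebyshev's inequality bounds the expectation by $\frac14+\frac34e^{-4\beta}$.

Let $\rho$ be as in Fact 2, and fix $\zeta\in(0,1)$. If $1+\|v\|^2\ge(1+\zeta)\rho^2$, Lemma 7.2(a) gives
$$e^{-\beta-o(1)}\le1-(1+\zeta)\beta+C\beta^2.$$
This is false for a small fixed $\beta$ and large $n$.

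(b) A move of size $s$ turns $u$ into some $u'$. By (7.1), $e^{2t_s}\le Ck^{1-\gamma}$. Fact 2, Lemma 7.2(a) and (2.2) give
$$\sum_j\big((u'_j)^2\rho^{-2}\wedge1\big)\le s':=\lceil Ck^{1-\gamma}\rceil .$$
At most $s'$ entries exceed $\rho$ in modulus, so $r_{s'}(u')\le1+s'\rho^2$. Since $t=O(\log k)$, (7.1) gives $t_{s'}\to0$. Apply (a) to a second move of size $s'$. ∎

### 7.4. Proof of Proposition 4.2

**CASE 1: condition (B.2).** Take $\gamma$ and $L$ from Lemma 7.3, and decrease $\gamma$ so that $\gamma\le\delta$. Put
$$s_1=\lceil k/\log^2k\rceil,\qquad s_2=\lfloor(1-\gamma)k\rfloor .$$
Then $t_{s_1}\to0$. Choose $\zeta_n\to0$ such that $\zeta_n\ge1/\log k$ and such that the $o(1)$ of Lemma 7.4(a), for $s=s_1$, is at most $\zeta_n/2$.

**Step 1: reaching a well-spread missed part.** By Fact 1 and Lemma 7.3, every missed part $u$ has at most $s_2$ entries of modulus larger than $L$. Hence $r_{s_2}(u)\le1+L^2k$, and by Lemma 7.4(b) two moves give $\|u\|^2\le Ck^2$. We continue until both of the following inequalities hold:
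$$r_{s_1}(u)\ge(1-\zeta_n)(1+\|u\|^2), \tag{7.4}$$
$$r_{s_2}(u)\ge k^{-1+\gamma/2}\|u\|^2 . \tag{7.5}$$

If (7.4) fails, a move of size $s_1$ multiplies $1+\|u\|^2$ by at most $1-\zeta_n/2$. This can happen $O(\log^2k)$ times. If (7.5) fails, then $\|u\|>1$, and two moves multiply $\|u\|^2$ by at most $Ck^{-\gamma/2}$. This can happen $O(1)$ times.

The total size of the moves is $O(k)$, so the final set belongs to $\mathcal L$ for large $n$. Let $v$ be the final missed part and $D=\|v\|^2$. By Lemma 7.1, it suffices to bound $D$. The rest of the argument is deterministic. It applies to any sequence of vectors with the properties just obtained, so its conclusions are uniform in $\theta_0$, and we may pass to subsequences.

**Step 2: bounded $D$.** Suppose that $D\to D_0<\infty$. By (7.4), $\|v\|_\infty^2\le\zeta_n(1+D)$. Lindeberg's theorem gives $Xv\to\sqrt{D_0}\,Z$ in law. The variables $Xv+\epsilon$ are regular. Fact 1, Lemma 7.2(b) and (2.5) yield
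$$J(D)\le t+2\delta+o(1). \tag{7.6}$$
With Lemma 7.1, this gives all three assertions along such subsequences.

**Step 3: diverging $D$.** Suppose that $D\to\infty$. We check condition (8.1) of Lemma 8.3. By (7.4) and Lindeberg's theorem, the characteristic function $\phi_v$ of $Xv/\sqrt D$ converges pointwise to $e^{-x^2/2}$. Let $c_0$ be the constant defined before Lemma 8.3.

The entries after the $s_1$ largest have modulus at most $\sqrt{D/s_1}$. By (7.4), their squares sum to at least $D/2$. Hence
$$|\phi_v(x)|\le e^{-x^2/8}\qquad\text{for }|x|\le c_0\sqrt{s_1}.$$
The entries after the $s_2$ largest have modulus at most $L$. With $y_0=c_0/L$, inequality (7.5) gives
$$|\phi_v(x)|\le e^{y_0^2/4}\exp\{-x^2k^{-1+\gamma/2}/4\}\qquad\text{for }|x|\le y_0\sqrt D .$$
The integral of the last bound over $|x|>c_0\sqrt{s_1}$ tends to zero. Dominated convergence now proves (8.1).

By Lemma 8.3(b), the variables $Xv+\epsilon$ are regular. Fact 1 and Lemma 7.2(b) give
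$$h(Xv+\epsilon)\le t+h(\epsilon)+2\delta+o(1). \tag{7.7}$$
Regularity also gives $h(Xv+\epsilon)\ge\frac12\log D-C$. Thus $D\le Ce^{2t}$, which proves assertion 1.

**Step 4: the constants.** Since $D=O(k)$, we may assume that $D/k\to a_0^2$. Fix $a>a_0/\sqrt{1-\gamma}$. At most $D/a^2\le s_2$ entries exceed $a$ in modulus. Use (7.4) if $D/a^2\le s_1$, and (7.5) otherwise. In both cases
$$\sum_jv_j^2\,\mathbf 1\{|v_j|\le a\}\to\infty .$$
Lemma 8.3(b) and (7.7) therefore give
$$\tfrac12\log(2\pi eD)-h(\epsilon)-\sup_{0\le b'\le a}\kappa(b'd)\le t+2\delta+o(1). \tag{7.8}$$

If $d=0$, the supremum vanishes. If $e^{2t}=o(k)$, then $a_0=0$ and we let $a\to0$. In either case (3.1) gives (7.6), and assertion 2 follows.

For assertion 3, suppose that $a_0d\ge b$, and take $a=e^\gamma a_0$. By Lemma 8.4 and (3.2), inequality (7.8) gives
$$\tfrac12\log(2\pi ek/d^2)-t\le\mathcal E(ad)+\gamma+2\delta+o(1)\le\mathcal E(b)+3\delta+o(1).$$
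For Gaussian noise the estimator does not depend on $\delta$, so we may take $\delta$ arbitrarily small. This contradicts the assumption on $b$. Hence $\limsup D/k<b^2/d^2$, which proves assertion 3.

**CASE 2: condition (B.1).** Take $s_1=1$, for which $t_1\to0$, and choose $\zeta_n$ as before. Apply moves of size one as long as (7.4) fails. Each such move decreases the norm, and so deletes an entry. There are therefore at most $k$ moves. The final vector satisfies $\|v\|_\infty^2\le\zeta_n(1+D)$.

If $D$ is bounded, Step 2 applies unchanged. If $D\to\infty$, Lemmas 8.3(a) and 8.1 show that $Xv+\epsilon$ is regular and that
$$h(Xv+\epsilon)\ge h(Xv)=\tfrac12\log(2\pi eD)-o(1).$$
Fact 1 and Lemma 7.2(b) again give (7.6). This proves assertions 1 and 2. Assertion 3 does not arise, since $d=0$. ∎

### 7.5. Adaptation to the sparsity

Assume (A.1) and (A.2), and set aside $\lceil\sqrt n\rceil$ observations. On the others, compute the estimator for every sparsity at most $n$ for which it is defined, with the choice $m=\lceil\sqrt{kn/\tau}\rceil$ evaluated at that sparsity. Select the estimator with the smallest residual sum of squares on the reserved observations.

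Apply the proof of Lemma 7.1 in dimension one to each of these at most $n$ candidates. It shows that the selection multiplies $1+\|\widehat\theta-\theta_0\|^2$ by at most $1+o(1)$. Finally, $\tau=o(k)$ and $k\tau=o(n)$ imply $\tau=o(\sqrt n)$. Setting these observations aside therefore changes $t$ by $o(1)$.

## 8. Deviation and entropy inequalities

**Lemma 8.1 [Regular families].** *Let $W$ range over a regular family, with density $q$ and variance $\omega^2$. For every $\eta>0$ there is $c>0$ such that independent copies of $W$ satisfy*
$$\mathbb P\Big[\Big|\frac1n\sum_{i=1}^n\log q(W_i)+h(W)\Big|>\eta\Big]\le2e^{-cn}.$$
*The event $\{|W|>R\omega\}$ contributes $O(1/R)$ to $\mathbb E|\log(\omega q(W))|$. In particular, if the density of $W/\omega$ converges uniformly to $g$, then $h(W)=\frac12\log(2\pi e\omega^2)+o(1)$.*

*Proof.* Let $\bar q$ be the density of $W/\omega$. The variable $V=-\log(\omega q(W))$ is uniformly bounded below. By the Cauchy–Schwarz inequality,
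$$\mathbb Ee^{V/2}=\int\sqrt{\bar q}\le\Big(\int(1+x^2)\bar q(x)\,dx\int\frac{dx}{1+x^2}\Big)^{1/2}=\sqrt{2\pi}.$$
So $V$ is uniformly subexponential, and Bernstein's inequality gives the first claim. The second follows from the Cauchy–Schwarz and Chebyshev inequalities. For the third, pass to the limit on $[-R,R]$ and then let $R\to\infty$. ∎

**Lemma 8.2 [Equal coefficients].** *For fixed $b\ne0$, as $M\to\infty$,*
$$h(b\,\Xi_M+\epsilon)=\tfrac12\log(2\pi eMb^2)-\kappa(|b|d)+o(1).$$

*Proof.* We use two local limit theorems. If $d>0$, Gnedenko's theorem [5] gives, uniformly in $x\in M\xi_0+d\mathbb Z$,
$$\sqrt M\,\mathbb P[\Xi_M=x]=d\,g(x/\sqrt M)+o(1).$$
If $d=0$, Stone's theorem [16] gives, for each fixed $\lambda>0$ and uniformly in $x$,
$$\sqrt M\,\mathbb P[x\le\Xi_M<x+\lambda]=\lambda\,g(x/\sqrt M)+o(1).$$

The density $f$ is directly Riemann integrable, because it is integrable and of bounded variation. Put $\omega=|b|\sqrt M$, and let $q$ be the density of $b\,\Xi_M+\epsilon$. Integrating $f$ against the estimates above gives, uniformly in $w$,
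$$\omega q(w)=g(w/\omega)\,P_{|b|d}(w-Mb\xi_0)+o(1),$$
where the periodic factor is $1$ when $d=0$. In particular, the family is regular.

Integrate $-q\log(\omega q)$ over $[-R\omega,R\omega]$ and average over the periods of the bounded function $P_{|b|d}$, which has mean one. The limit is
$$-\int_{-R}^Rg\log g-\kappa(|b|d)\int_{-R}^Rg .$$
Lemma 8.1 controls the remaining part of the integral as $R\to\infty$. ∎

Let $\phi$ be the characteristic function of $\xi$. Fix $c_0>0$ such that $|\phi(y)|\le e^{-y^2/4}$ for $|y|\le c_0$.

**Lemma 8.3 [General coefficients].** *Let $v=v_n$ satisfy $D=\|v\|^2\to\infty$, and let $\phi_v$ be the characteristic function of $Xv/\sqrt D$.*

*(a) If $\xi$ has a bounded density and $\|v\|_\infty^2=o(D)$, the density of $Xv/\sqrt D$ converges uniformly to $g$.*

*(b) Suppose that, for some fixed $y_0>0$,*
$$\int_{|x|\le y_0\sqrt D}\big|\phi_v(x)-e^{-x^2/2}\big|\,dx\to0. \tag{8.1}$$
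*This holds in particular when $\|v\|_\infty$ is bounded. Then the variables $Xv+\epsilon$ are regular. If moreover $\sum_jv_j^2\mathbf 1\{|v_j|\le a\}\to\infty$ for a fixed $a$, then*
$$h(Xv+\epsilon)\ge\tfrac12\log(2\pi eD)-\sup_{0\le b\le a}\kappa(bd)-o(1).$$

*Proof.* (a) Lindeberg's theorem gives pointwise convergence of $\phi_v$. Here $\phi\in L^2$ and $\varrho=\sup_{|y|>c_0}|\phi(y)|<1$. Let $u_j=v_j/\sqrt D$ range over the nonzero entries. Hölder's inequality with exponents $u_j^{-2}$ gives
$$\int_{|x|>R}|\phi_v|\le\max_j\int_{|x|>R}|\phi(u_jx)|^{u_j^{-2}}dx\le\int_{|x|>R}e^{-x^2/4}dx+\|\phi\|_2^2\max_j\frac{\varrho^{u_j^{-2}-2}}{|u_j|}.$$
The last term tends to zero. Thus $\phi_v$ converges in $L^1$, and Fourier inversion proves the claim.

(b) If $\|v\|_\infty\le L$, then $|\phi_v(x)|\le e^{-x^2/4}$ for $|x|\le c_0\sqrt D/L$. So (8.1) follows from Lindeberg's theorem and dominated convergence.

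Now assume (8.1). Let $G$ have a density proportional to $(\sin(y_0w/4)/w)^4$. It is centered with finite variance, and its characteristic function vanishes outside $[-y_0,y_0]$. By Fourier inversion, the densities of $(Xv+G)/\sqrt D$ and $(Xv+\epsilon+G)/\sqrt D$ both converge uniformly to $g$.

The first convergence gives
$$Q(Xv,1)\le\frac{Q(Xv+G,2)}{\mathbb P[0\le G\le1]}\le\frac C{\sqrt D},$$
and regularity follows from (2.3). The second convergence and Lemma 8.1 give
$$h(Xv+\epsilon+G)=\tfrac12\log(2\pi eD)+o(1).$$

It remains to bound the entropy added by $G$. Let $W_0$ be any subsum of $Xv$. By (2.4) and the maximum entropy bound,
$$h(Xv+\epsilon+G)-h(Xv+\epsilon)\le\tfrac12\log\big(2\pi e(\operatorname{Var}W_0+C)\big)-h(W_0+\epsilon). \tag{8.2}$$

Normalize the measures $\sum_{|v_j|\le a}v_j^2\delta_{v_j}$ to have mass one. Any subsequence has a further subsequence along which they converge weakly. Let $b\in[-a,a]$ be in the support of the limit. The unnormalized mass of every neighbourhood of $b$ then tends to infinity. Fix an integer $M$.

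- If $b\ne0$, form $W_0$ from $M$ entries that tend to $b$. By (2.5), the right side of (8.2) tends to $\frac12\log(2\pi e(Mb^2+C))-h(b\,\Xi_M+\epsilon)$. By Lemma 8.2, this tends to $\kappa(|b|d)$ as $M\to\infty$.

- If $b=0$, form $W_0$ from entries whose largest modulus tends to zero and whose squares sum to $M+o(1)$. Then $W_0\to\sqrt M\,Z$ in law. By (2.5), the limit of the right side of (8.2) is at most $\frac12\log(1+C/M)$, which tends to zero as $M\to\infty$.

In both cases the stated lower bound follows. ∎
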